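# One Variable Short: Likelihood-Ratio Ordering and the Limits of Covariance Summaries with a Shared Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ Gaussian measurements share one normalization uncertainty, the confidence decisions drawn from their covariance matrix depend on the variables in which it is published. We ask whether some choice of variables preserves the likelihood-ratio ordering for every later fit. The answer depends on how many variables are allowed.

We consider the limit of small normalization uncertainty $s$, with the additive errors shrinking in proportion. For $N\ge2$, no fixed smooth transformation to $N$ variables preserves the ordering to first order, even locally and with bias-corrected central values. For some one-parameter linear fit, the fraction of experiments whose confidence decision changes is at least $cs+o(s)$. The constant $c>0$ depends only on the parameter region and the confidence level. The proof shows that the round sphere has no chart in which all straight lines have constant speed, and that this obstruction is stable.

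With $N+1$ variables the obstruction disappears. Ordinary error propagation to a suitable unit vector reproduces the profile $\chi^2$ exactly, for every $s$ and every fit. After the data are rescaled by $1-s^2$, it also reproduces the marginal-likelihood ordering of all one-parameter linear fits to first order. We also give an explicit $N$-variable representation whose remaining first-order error is numerically small.

## 1. Introduction

A published measurement is usually fitted by people other than its authors, with models the authors did not foresee. If the publication consists of central values and a covariance matrix, a single Gaussian summary has to serve all of these fits.

A shared normalization uncertainty makes this difficult. Evaluating its covariance at the observed values produces Peelle's Pertinent Puzzle (PPP) [2]. One family of remedies rebuilds the covariance from a fitted or predicted value [3, 4], so the matrix changes with the fit. A second family keeps one matrix and changes the variables. Logarithmic and Box–Cox transformations belong to this family [5]. So does the norm–shape decomposition used in neutrino cross-section fits [6, 7, 8].

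Dorigo [1] recently proposed a sensitive test of such prescriptions. The exact and approximate likelihood-ratio acceptance regions are calibrated to the same coverage, and one computes the probability $D_{\rm ord}$ of their symmetric difference. For the fit of a common mean, he found that $D_{\rm ord}$ is generically of first order in the relative uncertainty. His results cover the original variables for any $N$ and the Box–Cox family for $N=2$. We ask whether this failure is a property of the transformations that were tried or of all transformations.

**Why curvature does not settle the question.** For a single parameter, one can choose a variable that removes the cubic term of the log-likelihood [9, 10]. For several parameters, the classical criteria for such simplifications involve the flatness of a metric or a connection [11, 12, 13]; see also the diagnostics of Ref. [14]. More recently, David [15] proved approximation gaps for Gaussians transported by the exponential map of a prescribed Fisher metric.

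Flatness is more than our problem requires, because only a totally symmetric tensor has to vanish. Section 4 gives a curved example in which a data-dependent covariance leaves the quadratic form exactly unchanged. Excluding all transformations therefore needs a different argument.

**Main findings and consequences.** The asymptotic statements below concern the smooth summaries and one-parameter linear fits defined in Sec. 2.1. To our knowledge they are new, apart from the special cases of (i) obtained in Ref. [1].

(i) In any representation, the leading coefficient of $D_{\rm ord}$ is determined by one cubic form and one linear form. For $N\ge2$, no correction of the central values can compensate a nonzero cubic form in all fits.

(ii) For $N\ge2$, the cubic form cannot vanish on an open set. Nor can it be made uniformly small there. On every open parameter region,

$$
\boxed{\ \inf_{N\text{-variable summaries}}\ \ \sup_{\text{linear fits}}\ \ \lim_{s\to0}\frac{D_{\rm ord}}{s}\;>\;0.\ } \tag{1}
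$$

(iii) An explicit summary in $N+1$ variables gives the profile $\chi^2$ exactly. With rescaled data it gives $D_{\rm ord}=o(s)$ against the marginal likelihood.

(iv) An explicit $N$-variable summary has worst-case coefficient at most $0.02\,\phi(1)(3N+1)$ at the $68.27\%$ level, where $\phi$ is the standard normal density. If only the overall scale of a template is fitted, at a prescribed confidence level, the first-order term can be removed entirely with $N$ variables.

**Plan of the paper.** Section 2 identifies the geometry of the exact model, and Sec. 3 computes the ordering distance in an arbitrary representation. Section 4 establishes Eq. (1). Section 5 adds the extra variable, and Sec. 6 examines how well one can do without it. Section 7 discusses practical use. The longer proofs are in the appendices.

## 2. The measurement problem and its hidden sphere

We use the model of Ref. [1] with a separate true value for each measurement:

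$$
X=\theta(1+s\xi)+\epsilon,\qquad \theta\in\mathbb R^N,\qquad \xi\sim\mathcal N(0,1),\qquad \epsilon\sim\mathcal N(0,\Sigma).
$$

Here $\xi$ and $\epsilon$ are independent, and $s>0$ and the positive-definite matrix $\Sigma$ are known. In the scaled variables $y=s\Sigma^{-1/2}x$ and $u=s\Sigma^{-1/2}\theta$,

$$
Y\sim\mathcal N\big(u,\ s^2(I+uu^{\mathsf T})\big).
$$

The inverse of $I+uu^{\mathsf T}$ defines the inner product

$$
g_u(\delta,\delta)=|\delta|^2-\frac{(u\cdot\delta)^2}{1+|u|^2}.
$$

We let $s\to0$ at fixed $u$, and write $\alpha=1/(1+|u|^2)$ and $\beta=1-\alpha$. For a common mean these are the statistical and normalization fractions of Ref. [1]. The total relative uncertainty $\lambda$ used there satisfies $s=\sqrt\beta\,\lambda$.

Profiling over $\xi$ gives a least-squares problem in $N+1$ dimensions:

$$
Q_{\rm prof}(u;y)=s^{-2}\min_\xi\big|(y,1)-(1+s\xi)(u,1)\big|^2=s^{-2}g_u(y-u,y-u).
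$$

The minimum is the squared distance from $(y,1)$ to the line spanned by $(u,1)$. Define the unit vector $n(u)=(u,1)/\sqrt{1+|u|^2}$, and let $\Theta$ be the angle between $n(u)$ and $n(y)$. Then

$$
\boxed{\ Q_{\rm prof}(u;y)=s^{-2}(1+|y|^2)\sin^2\Theta.\ } \tag{2}
$$

This angular picture is familiar from Fieller's problem [16, 17]. The parameter space becomes a hemisphere, with the round metric

$$
K=\frac{g_u}{1+|u|^2}. \tag{3}
$$

As in Ref. [1], our exact reference is the marginal likelihood. Up to a constant, minus twice its logarithm is

$$
Q_E(u;y)=Q_{\rm prof}(u;y)+\log(1+|u|^2).
$$

### 2.1 Summaries, fits, and the ordering distance

Let $U\subset\mathbb R^N$ be nonempty and open. A *representation* is a smooth diffeomorphism $h$ from $U$ onto an open subset of $\mathbb R^N$, held fixed as $s\to0$. It may mix all components. Write $J$ for its Jacobian.

An *$N$-variable summary* consists of central values and a covariance of the form

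$$
\widehat h=h(y)+s^2J_y\,b(y)+O(s^3),\qquad
\widehat V=s^2J_y(I+yy^{\mathsf T})J_y^{\mathsf T}+O(s^4). \tag{4}
$$

Here $b$ is any smooth vector field, and the remainders are measurable and locally uniform in $y$. Data-centered error propagation is the case $b=0$, and other choices of $b$ describe bias corrections. A user of the summary minimizes

$$
Q_A(u;y)=\big(h(u)-\widehat h\big)^{\mathsf T}\widehat V^{-1}\big(h(u)-\widehat h\big).
$$

Outcomes $y\notin U$ may be treated arbitrarily.

A *linear fit* restricts $u$ to a compact line segment in $U$, with the tested true value $u_0$ in its interior. It describes a signal strength fitted over a known background. We normalize its direction $e$ by $g_{u_0}(e,e)=1$.

For either objective function, put $q=Q(u_0;y)-\min Q$, where the minimum runs over the segment. Let $A_E$ and $A_A$ be sublevel sets of $q_E$ and $q_A$, with ties broken arbitrarily. Each is calibrated to probability $\gamma=2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function and $z>0$ is fixed. The ordering distance is

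$$
D_{\rm ord}=\mathbb P_{u_0}(A_A\triangle A_E).
$$

## 3. From a change of variables to a cubic form

Let $\Gamma(\delta,\delta)=J^{-1}\partial_\delta^2h$. At each point $u$, define a symmetric trilinear form $T$ and a linear form $\ell$ by

$$
T(\delta,\delta,\delta)=g\big(\delta,\Gamma(\delta,\delta)\big)+2g(u,\delta)\,g(\delta,\delta),
\qquad
\ell(\delta)=-2g(b+u,\delta). \tag{5}
$$

Decompose the fluctuation as $y=u_0+s(Ze+r)$ with $g(e,r)=0$. Then $Z$ is standard normal, and $r$ is an independent standard Gaussian vector in the $g$-orthogonal complement of $e$. When the fitted line passes through the origin, $H=g(r,r)\sim\chi^2_{N-1}$ is the exact ancillary of Ref. [1].

Appendix A proves that every $N$-variable summary and every linear fit satisfy

$$
\boxed{
\begin{aligned}
D_{\rm ord}&=a\,s+o(s),\\
a&=\phi(z)\,\mathbb E\big|z^2T(e,e,e)+\ell(e)+3z\,T(e,e,r)+3T(e,r,r)\big|,
\end{aligned}} \tag{6}
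$$

with all forms evaluated at $u_0$. The last two terms describe how the residual leaks into the confidence decision.

### 3.1 Two familiar representations

Consider a positive common mean with equal independent errors, and take $b=0$ and $z=1$. Then $\ell(e)=-2\sqrt\beta$. In the original variables $\Gamma=0$, and on $\delta=Ze+r$ the cubic form equals $2\sqrt\beta\,Z(Z^2+H)$. Equation (6) returns the result of Ref. [1],

$$
D_{\rm ord}=2\phi(1)\,\beta\,(N-1)\lambda+o(\lambda).
$$

The norm–shape variables are $\sum_ju_j$ and $N-1$ of the ratios $u_i/\sum_ju_j$. For them $\Gamma(\delta,\delta)=-2\nu(\delta-\nu u)$, where $\nu=\sum_j\delta_j/\sum_ju_j=Z/\sqrt\beta$. The cubic form becomes $2\sqrt\beta Z^3-2\alpha ZH/\sqrt\beta$, so

$$
D_{\rm ord}=2\phi(1)\,\alpha\,(N-1)\lambda+o(\lambda).
$$

In this fit, the norm–shape transformation replaces the normalization fraction by the statistical fraction. It improves the ordering when $\beta>\alpha$ and worsens it when $\beta<\alpha$.

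### 3.2 A bias correction cannot hide the cubic form

Let $N\ge2$ and $\|T\|=\max_{g(\delta,\delta)=1}|T(\delta,\delta,\delta)|$. For every $b$ and every $u_0$,

$$
\boxed{\ \max_e a\ \ge\ \frac{4}{\pi^2}\,\phi(z)\,\|T\|.\ } \tag{7}
$$

To prove this, average Eq. (6) over $r\mapsto-r$ and use the triangle inequality to drop the term linear in $r$. Comparison with an independent copy $r'$ then removes the constant term:

$$
a\ge\tfrac32\,\phi(z)\,\mathbb E\big|T(e,r,r)-T(e,r',r')\big|.
$$

Diagonalize $T(e,\cdot,\cdot)$ on $e^\perp$, and apply Jensen's inequality conditionally on the coordinates along the eigenvector whose eigenvalue has largest modulus. Independent standard normals satisfy $\mathbb E|G^2-G'^2|=4/\pi$. Hence $a\ge(6/\pi)\phi(z)|T(e,w,w)|$ for every unit vector $w\perp e$.

Finally, move $w$ at unit speed along a half circle from a maximizer of $T(w,w,w)$ to its antipode. The cubic form changes by $2\|T\|$, and its derivative is $3T(\dot w,w,w)$. At some point, therefore, $|T(\dot w,w,w)|\ge2\|T\|/(3\pi)$. Taking $e=\dot w$ gives Eq. (7).

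## 4. Ordering mismatch in every representation

By Eq. (7), a summary that preserves all orderings to first order must have $T=0$. This condition has a simple meaning on the sphere. A curve whose image $h(u(t))$ is affine in $t$ satisfies $\ddot u=-\Gamma(\dot u,\dot u)$. Direct differentiation gives

$$
\partial_\delta g(\delta,\delta)=-2g(u,\delta)\,g(\delta,\delta),\qquad
\partial_\delta\log(1+|u|^2)=2g(u,\delta). \tag{8}
$$

Combining these with Eq. (3), we find along such a curve

$$
\boxed{\ \frac{d}{dt}K(\dot u,\dot u)=-\frac{2\,T(\dot u,\dot u,\dot u)}{1+|u|^2}.\ } \tag{9}
$$

Thus $T=0$ means that every straight line in the chart $h$ has constant speed on the sphere. With $K$ written in that chart, the condition is

$$
\partial_vK(v,v)=0\qquad\text{for every constant vector }v. \tag{10}
$$

In other words, $K$ is a Killing tensor of flat space.

Curved metrics can satisfy Eq. (10). An example is $\tilde g=(1+|u|^2)g$, which has sectional curvature $-3$ at the origin. By Eq. (2),

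$$
\tilde g_u(y-u,y-u)=(1+|u|^2)(1+|y|^2)\sin^2\Theta=\tilde g_y(y-u,y-u).
$$

In a model with covariance $s^2\tilde g^{-1}$, evaluating the covariance at the data would not change the quadratic form at all. For the round metric, however, we prove the following two statements.

**Rigidity (Appendix B).** *For $N\ge2$, no smooth Riemannian metric of constant sectional curvature $1$ on a nonempty open subset of $\mathbb R^N$ satisfies Eq. (10).*

**Stability (Appendix C).** *Let $N\ge2$, and let $\Omega$ be an open spherical ball of radius less than $1$ with compact closure in $U$. For a representation $h$, let $\varepsilon(h)$ be the supremum of $|\partial_vK(v,v)|$ in the chart $h$, over points of $\Omega$ and $K$-unit vectors $v$. Then $\inf_h\varepsilon(h)>0$.*

Equation (9) gives $\varepsilon(h)=\sup_\Omega2\sqrt{1+|u|^2}\,\|T\|$. Together with Eq. (7), stability yields the main result.

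*For $N\ge2$ and every nonempty open $U\subset\mathbb R^N$, there is a constant $\kappa(U)>0$ such that every $N$-variable summary on $U$ has a linear fit with*

$$
\boxed{\ D_{\rm ord}\ \ge\ \kappa(U)\,\phi(z)\,s+o(s).\ } \tag{11}
$$

The constant requires no bound on the derivatives of $h$ or on $b$. Rigidity also shows that the failure is widespread: for each summary, the points $u_0$ at which some direction has $a>0$ contain an open dense subset of $U$.

## 5. What changes if one more variable is published?

Apply ordinary data-centered error propagation to the $N+1$ components of $n(y)$. Let $\Pi=I-n(y)n(y)^{\mathsf T}$, let $\iota\delta=(\delta,0)$, and let $e_0$ be the last coordinate vector. The Jacobian of $n$ is $\Pi\iota/\sqrt{1+|y|^2}$, and

$$
\iota(I+yy^{\mathsf T})\iota^{\mathsf T}=I-e_0e_0^{\mathsf T}+(\iota y)(\iota y)^{\mathsf T}.
$$

Since $\Pi\iota y=-\Pi e_0$, the last two terms cancel after projection. The propagated covariance is therefore

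$$
\widehat V=\frac{s^2}{1+|y|^2}\,\Pi. \tag{12}
$$

It has rank $N$, so we use its Moore–Penrose inverse $\widehat V^+$. Because $|\Pi n(u)|=\sin\Theta$, Eq. (2) gives

$$
\boxed{\ \big(n(u)-n(y)\big)^{\mathsf T}\widehat V^+\big(n(u)-n(y)\big)=Q_{\rm prof}(u;y)\quad\text{for all }u,\ y,\ s.\ } \tag{13}
$$

One covariance matrix, computed from the data alone, thus reproduces the profile ordering for every fit. This includes nonlinear fits and fits with several parameters.

For the marginal likelihood, apply the same recipe to $(1-s^2)y$. With $\delta=(u-y)/s$, the resulting objective function is

$$
g_u(\delta+sy,\delta+sy)=Q_{\rm prof}(u;y)+2s\,g_u(y,\delta)+s^2g_u(y,y).
$$

By Eq. (8), the middle term reproduces the first-order variation of $\log(1+|u|^2)$. Appendix A then applies with $T=\ell=0$, and

$$
\boxed{\ D_{\rm ord}=o(s)\quad\text{for every linear fit and every confidence level.}\ } \tag{14}
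$$

The singularity of $\widehat V$ is not essential for Eq. (14). Replacing $\Pi$ by the identity in Eq. (12) replaces $\sin^2\Theta$ by $4\sin^2(\Theta/2)$. The difference is $O(\Theta^4)$ and does not affect the first order.

In the original units, $n$ is the unit vector along $(\Sigma^{-1/2}x,\,1/s)$. The benchmark of Ref. [1] has $x=(10,11)$, $\sigma_1=\sigma_2=0.5$ and $s=0.2$, so $n$ points along $(20,22,5)$. For a common mean $\mu$, Eq. (13) becomes

$$
909-\frac{(84\mu+25)^2}{8\mu^2+25}.
$$

The minimum is $H=2$, attained at the weighted mean $\mu=10.5$. The data-centered covariance in the original variables gives $9.72$.

## 6. How close can $N$ variables come?

Consider the radial representations $h(u)=f(\varrho)\,u/\varrho$, where $\varrho=|u|$, and let $k=\varrho f'/f$. Take $e$ to be the outward radial unit vector. Appendix D shows that, on $\delta=Ze+r$,

$$
T(\delta,\delta,\delta)=t_1Z^3+t_2ZH,\qquad
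t_1=\frac{f''}{\sqrt\alpha\,f'}+2\sqrt\beta,\qquad
t_2=\frac{2k-\alpha-\alpha/k}{\sqrt\beta}. \tag{15}
$$

### 6.1 Fits of an overall scale

If the model is an arbitrary template multiplied by an unknown factor, the fit direction is radial. The leakage coefficient $t_2$ vanishes when

$$
\boxed{\ \frac{d\log f}{d\log\varrho}=\frac{\alpha+\sqrt{\alpha^2+8\alpha}}{4}.\ }
$$

This defines a representation on $\mathbb R^N\setminus\{0\}$. At a prescribed level $z$, choose $b$ so that $\ell(e)=-z^2t_1$. Equation (6) then gives $D_{\rm ord}=o(s)$ for all templates at once. The inclusion of backgrounds in Eq. (11) is therefore essential.

### 6.2 Arbitrary linear fits

Now take $f=\arctan\varrho$ and $b=-u$, so that $t_1=0$ and $\ell=0$. For $N=1$ this gives $a=0$. For $N\ge2$, Appendix D proves that $\|T\|<0.02$ on all of $\mathbb R^N$. In the original variables, by comparison, $\|T\|=2\sqrt\beta$.

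By Banach's theorem [18], a symmetric trilinear form on a Euclidean space satisfies $|T(\delta_1,\delta_2,\delta_3)|\le\|T\|$ on unit vectors. Equation (6) therefore gives, for every linear fit,

$$
\boxed{\ a\le0.02\,\phi(z)\,\big[z^2+3z+3(N-1)\big].\ } \tag{16}
$$

## 7. Discussion and implications for experimental practice

**Can a better transformation be found?** Within the class (4), and for $N\ge2$, none removes the first-order error from all linear fits. A sequence of increasingly elaborate transformations cannot drive its coefficient to zero either. Our proof of the latter statement uses compactness and gives no numerical value for $\kappa(U)$. Equation (16) shows that the unavoidable error is small, and the optimal constant remains undetermined.

**What lies outside the lower bound?** The representation is fixed before the data are seen and before $s$ tends to zero. We make no claim about transformations tuned to the observed data or developing structure on the scale $s$. Covariances rebuilt for each fit or each tested value also lie outside the class (4).

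**What should be published?** The full statistical model remains the most informative choice. If the downstream analysis accepts only central values and one fixed covariance, the unit vector and Eq. (12) retain the whole profile likelihood. The values of $s$ and $\Sigma$ must accompany them, since predictions have to be transformed in the same way. The exact identity relies on Gaussian errors and on a single normalization common to all components.

## 8. Conclusions

For two or more Gaussian measurements with a shared normalization, a first-order ordering mismatch occurs in every fixed smooth $N$-variable summary. Removing it would require a chart of the sphere in which all straight lines have constant speed, and such a chart can be neither attained nor approached.

The same sphere provides the remedy. Using its $N+1$ ambient coordinates makes data-centered error propagation exact for the profile likelihood. After a rescaling of the data, it is also correct to first order for the marginal likelihood.

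## Appendix A. Likelihood-ratio expansions

Put $\zeta=Ze+r$ and $\Lambda=\log(1/s)$. We work on the event $|\zeta|\le\Lambda$, whose complement has probability $o(s^2)$. Parametrize the segment by $u=u_0+ste$, so that $\delta=(u-y)/s=(t-Z)e-r$.

On the segment, each objective function is at least a positive constant times $|\delta|^2$, minus a constant. For $Q_A$ this follows from compactness and the fact that $h$ is a diffeomorphism. At $t=0$ each is $O(\Lambda^2)$, so the minimizers have $t=O(\Lambda)$.

In that range, Eqs. (4) and (8) give the following expansions. They hold up to terms independent of $t$ and errors $O(s^2\Lambda^4)$:

$$
\begin{aligned}
Q_E&=g_y(\delta,\delta)+s\big[-2g(u_0,\delta)\,g(\delta,\delta)+2g(u_0,\delta)\big],\\
Q_A&=g_y(\delta,\delta)+s\big[g(\delta,\Gamma(\delta,\delta))-2g(b,\delta)\big].
\end{aligned}
$$

Their difference is $s[T(\delta,\delta,\delta)+\ell(\delta)]$.

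After $g_y$ is expanded about $u_0$, each function takes the form $(t-Z)^2+H+s\,\omega(t,\zeta)$, where $\omega$ is an odd polynomial of degree at most three. Since $\partial_t\omega=O(\Lambda^2)$, evaluating the minimum at $t=Z$ costs only $O(s^2\Lambda^4)$. Hence

$$
q=Z^2+s\,p(Z,r)+O(s^2\Lambda^4),
$$

where $p=\omega(0,\zeta)-\omega(Z,\zeta)$ is odd in $(Z,r)$. Moreover,

$$
p_A-p_E=-Z\big[Z^2T(e,e,e)+\ell(e)+3Z\,T(e,e,r)+3T(e,r,r)\big]. \tag{A1}
$$

Fix a real number $c$. Membership in $\{q\le z^2+sc\}$ agrees with $|Z|\le z$ unless $|Z|-z=O(s\Lambda^3)$. Linearizing in these two strips shows that the set agrees with

$$
-z-s\,\frac{c-p(-z,r)}{2z}\ \le\ Z\ \le\ z+s\,\frac{c-p(z,r)}{2z}
$$

up to probability $O(s^2\Lambda^6)$.

Oddness gives $\mathbb E[p(z,r)+p(-z,r)]=0$, so the set has probability $\gamma+sc\,\phi(z)/z+o(s)$. Taking arbitrarily small $c$ of either sign shows that both calibrated thresholds equal $z^2+o(s)$. Adding the probabilities between corresponding endpoints gives

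$$
D_{\rm ord}=\frac{s\,\phi(z)}{2z}\sum_\pm\mathbb E\big|(p_A-p_E)(\pm z,r)\big|+o(s).
$$

The two summands are equal by the symmetry $r\mapsto-r$. Equation (A1) now yields Eq. (6).

## Appendix B. The round metric is not a Killing tensor of flat space

In this appendix $v,w,x,y$ denote tangent vectors. Inner products are those of $K$, and $\partial$ is coordinate differentiation.

**Preliminary identities.** Suppose that $K$ satisfies Eq. (10) and has constant sectional curvature $c$. Define

$$
S(x,y,w)=-\partial_wK(x,y),\qquad P(x,y;v,w)=\partial_v\partial_wK(x,y).
$$

Polarizing Eq. (10) shows that the cyclic sum of $S$ vanishes. It follows that $S$ is the Christoffel symbol of the first kind. We write $S(x,y)$ for the vector with $\langle S(x,y),w\rangle=S(x,y,w)$.

Differentiating the polarized identity gives

$$
P(v,v;v,\cdot)=0,\qquad P(v,v;w,w)=P(w,w;v,v)=-2P(v,w;v,w).
$$

In particular $\partial_v^3K(w,w)=\partial_w^2\partial_vK(v,v)=0$. This recovers the classical fact that $K$ is a polynomial of degree at most two, so $P$ is constant.

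The coordinate formula for the curvature tensor becomes

$$
\tfrac32P(v,v;w,w)=|S(v,w)|^2-\langle S(v,v),S(w,w)\rangle-c\big(|v|^2|w|^2-\langle v,w\rangle^2\big). \tag{B1}
$$

For a basis $x_i$ that is orthonormal at the point considered,

$$
\partial_w\log\det K=-\sum_iS(x_i,x_i,w)=2\sum_iS(w,x_i,x_i). \tag{B2}
$$

If $\det K$ is locally constant, then $\sum_iS(x_i,x_i)=0$. In that case Eq. (B1) gives

$$
0=\sum_j\partial_{x_j}^2\log\det K=\sum_{i,j}P(x_i,x_i;x_j,x_j)-|S|^2=-\tfrac13|S|^2-\tfrac23cN(N-1).
$$

Consequently,

$$
\det K\text{ locally constant}\quad\Longrightarrow\quad|S|^2=-2cN(N-1). \tag{B3}
$$

We now take $c=1$ and $N\ge2$. We will show that $\det K$ is locally constant, which contradicts Eq. (B3).

**Step 1: through each point, some straight line is a geodesic.** There is a unit vector $v$ with $S(v,v)=0$. Otherwise $v\mapsto S(v,v)/|S(v,v)|$ would be an even self-map of the unit sphere, and so would have even degree. But its value is orthogonal to $v$, so it would be homotopic to the identity. This degree argument is a version of the one used to find idempotents in real algebras [19].

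Along the straight line in direction $v$, the covector $S(v,v,\cdot)$ has derivative $-P(v,v;v,\cdot)=0$. It remains zero, so the line is a unit-speed geodesic. Also

$$
\partial_vK(v,w)=-S(v,w,v)=\tfrac12S(v,v,w)=0.
$$

Hence $v^\perp$ is a fixed subspace along the line. The operator $Ww=S(v,w)$ takes values in it and satisfies $Wv=0$.

**Step 2: $W$ is invertible on $v^\perp$.** Along the line, regard $K(t)$ and $W(t)$ as matrices on $v^\perp$ in a fixed basis. Let $C=\frac12K''$, the constant matrix of $\frac12P(v,v;\cdot,\cdot)$. The preliminary identities and Eq. (B1) give

$$
K'=KW+W^{\mathsf T}K,\qquad (KW)'=C,\qquad 3C=W^{\mathsf T}KW-K. \tag{B4}
$$

Differentiating the last equation gives $CW+W^{\mathsf T}C-W^{\mathsf T}K'W-K'=0$. The first and last equations give $W^{\mathsf T}K'W=3(CW+W^{\mathsf T}C)+K'$. Therefore

$$
CW+W^{\mathsf T}C+K'=0.
$$

Equation (B4) also gives $W'=-2K^{-1}C-W^2-I$. Differentiating once more, we obtain

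$$
4CK^{-1}C+CW^2+(W^{\mathsf T})^2C=0.
$$

If $Ww=0$, evaluating this form on $w$ gives $Cw=0$. The last equation of (B4) then forces $w=0$.

**Step 3: the geodesic directions form a Killing vector field.** The tangent field $v\mapsto S(v,v)$ on the unit sphere has derivative $2W$ at the zero found in Step 1. By Step 2 and the implicit function theorem, this zero extends to a smooth local unit vector field $v$ with $S(v,v)=0$.

Put $Mw=\partial_wv$, and let $\mathcal J=M+W$ be the covariant derivative of $v$. It takes values in $v^\perp$, and therefore so does $M$. From now on we regard $C$ as a self-adjoint operator with $Cv=0$. Differentiating $S(v,v,\cdot)=0$ gives

$$
WM=C. \tag{B5}
$$

In particular $Mv=0$ and $\mathcal Jv=0$.

At a base point $\eta$, vary the geodesic $t\mapsto\eta+tv(\eta)$ in a direction $w\perp v$. This produces the normal Jacobi field $w+tMw$. In curvature one, its squared length is $|w\cos t+\mathcal Jw\sin t|^2$. It is also a polynomial in $t$, so it must be constant.

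Thus $\mathcal J$ is skew and $\mathcal J^2=-I$ on $v^\perp$. This already excludes even $N$. For odd $N$, it shows that $v$ is a Killing vector field.

In a basis of $v^\perp$ orthonormal at $t=0$, constancy of these lengths reads

$$
(I+tM)^{\mathsf T}K(t)(I+tM)=I.
$$

The polynomial $\det(I+tM)$ divides $1$, so $M$ is nilpotent. If $M^j\ne0$ and $M^{j+1}=0$, then $K(t)$ has degree $2j$, with leading coefficient $(M^j)^{\mathsf T}M^j$. Hence $M^2=0$ and $C=M^{\mathsf T}M$.

Equation (B5) now gives $C=\mathcal JM$, that is, $M=-\mathcal JC$. It follows that $C^2=C$ and $C\mathcal JC=0$. We obtain an orthogonal decomposition

$$
v^\perp=\mathcal E\oplus\mathcal E'\oplus\mathcal F,\qquad \mathcal E=\operatorname{im}C,\qquad \mathcal E'=\mathcal J\mathcal E,\qquad \mathcal J\mathcal F=\mathcal F.
$$

For $e\in\mathcal E$, $e'=\mathcal Je$ and $f\in\mathcal F$,

$$
Me=-e',\quad Me'=Mf=0,\qquad We=2e',\quad We'=-e,\quad Wf=\mathcal Jf. \tag{B6}
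$$

The rank of $M$ equals $\operatorname{tr}C$, so it is locally constant.

**Step 4: the vector field is affine.** Put $B(x,y)=\partial_x\partial_yv$ and $B(x,y,w)=\langle B(x,y),w\rangle$. The Killing equation for $v$ is $\partial_vK(x,y)+K(Mx,y)+K(x,My)=0$. Differentiating it along $w$ gives

$$
P(x,y;v,w)+B(w,x,y)+B(w,y,x)=S(Mx,y,w)+S(x,My,w)+S(x,y,Mw). \tag{B7}
$$

We record three facts.

(a) The cyclic sum of $B$ vanishes. This follows by setting $x=y=w$ in Eq. (B7).

(b) $B(w,Mx)=-MB(w,x)$. This follows by differentiating $M^2=0$.

(c) $B(w,k)\in\operatorname{im}M=\mathcal E'$ for $k\in\ker M=\mathcal E^\perp$. To see this, extend $k$ to a smooth section of $\ker M$ and differentiate $Mk=0$.

By (b) and (c), $B(\mathcal E^\perp,\mathcal E')=0$. By (a), $B(\mathcal E^\perp,\mathcal E^\perp)$ is then orthogonal to $\mathcal E'$, so it vanishes by (c). For $e\in\mathcal E$, facts (a) and (c) now show that $B(e,\cdot)$ is a skew operator on $\mathcal E^\perp$ with range in $\mathcal E'$.

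For $e,e_1,e_2\in\mathcal E$, fact (b) gives

$$
B(e,Me_1,Me_2)=-B(e,e_1,e_2).
$$

The right side is symmetric in $e,e_1$, while the left side is skew in $e_1,e_2$. A trilinear form with both symmetries is zero. Thus $B(e,\cdot)$ vanishes on $\mathcal E'$. Being skew with range in $\mathcal E'$, it vanishes on all of $\mathcal E^\perp$.

We have also just shown that $B(\mathcal E,\mathcal E)\perp\mathcal E$. Fact (a) now gives $B(\mathcal E,\mathcal E)\perp\mathcal E^\perp$. Hence $B=0$.

**Step 5: the determinant is constant.** For $x,y,w\perp v$, substitute the polarized form of Eq. (B1) into Eq. (B7):

$$
\begin{aligned}
3\big[S(Mx,y,w)&+S(x,My,w)+S(x,y,Mw)\big]\\
&=S(y,w,Wx)+S(x,w,Wy)-2S(x,y,Ww).
\end{aligned} \tag{B8}
$$

Choose orthonormal bases $e_i$ of $\mathcal E$ and $f_j$ of $\mathcal F$. Define six linear forms on $v^\perp$:

$$
\begin{aligned}
\sigma(x)&=\textstyle\sum_iS(x,e_i,e_i), & \sigma'(x)&=\textstyle\sum_iS(x,e_i',e_i'), & \psi(x)&=\textstyle\sum_jS(x,f_j,f_j),\\
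\pi(x)&=\textstyle\sum_iS(x,e_i,e_i'), & \pi'(x)&=\textstyle\sum_iS(x,e_i',e_i), & \chi(x)&=\textstyle\sum_jS(x,f_j,\mathcal Jf_j).
\end{aligned}
$$

Juxtaposition will denote composition. Put $L=3M+2W$. By Eq. (B6), $LM=2C$, and $LW$ equals $-4$, $-1$ and $-2$ on $\mathcal E$, $\mathcal E'$ and $\mathcal F$ respectively.

Summing Eq. (B8) over $(y,w)=(f_j,f_j)$ and over $(f_j,\mathcal Jf_j)$ gives $\chi=-\psi L$ and $\psi=\chi M$. Hence $\psi(I+2C)=0$, so $\psi=0$.

Summing over $(e_i,e_i)$, $(e_i',e_i')$, $(e_i,e_i')$ and $(e_i',e_i)$ gives, in that order,

$$
\begin{gathered}
\sigma L=\pi+3\pi',\qquad \sigma'L=\pi',\\
3\pi M+(\pi+\pi')W=2\sigma+5\sigma',\qquad
3\pi'M+(\pi+\pi')W=-\sigma-\sigma'.
\end{gathered}
$$

Use the first two equations to eliminate $\pi$ and $\pi'$. The other two reduce to the following.

| Subspace | Third equation | Fourth equation |
|---|---|---|
| $\mathcal E$ | $\sigma'=0$ | $\sigma=5\sigma'$ |
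| $\mathcal E'$ | $\sigma+\sigma'=0$ | $\sigma'=0$ |
| $\mathcal F$ | $4\sigma+\sigma'=0$ | $\sigma=5\sigma'$ |

Thus $\sigma=\sigma'=0$. Since $S(x,v,v)=0$, Eq. (B2) gives $\partial_x\log\det K=2(\sigma+\sigma'+\psi)(x)=0$ for $x\perp v$. Finally, $\partial_v\log\det K=2\operatorname{tr}W=0$ by Eq. (B6).

These identities hold wherever the field $v$ is defined. So $\det K$ is locally constant, contradicting Eq. (B3). This proves rigidity.

## Appendix C. Stability of the obstruction

The proof uses the standard method of point selection and rescaling.

**A compactness statement.** Let $K_n$ be metrics on an open Euclidean ball, each isometric to an open subset of a sphere of curvature $c_n$, with $c_n\to c\in[0,1]$. Suppose that they are uniformly bounded above and below on compact subsets, and that

$$
|\partial_vK_n(v,v)|\le\varepsilon_nK_n(v,v)^{3/2},\qquad \varepsilon_n\to0.
$$

We claim that a subsequence converges locally uniformly to a smooth metric of constant curvature $c$ satisfying Eq. (10).

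Integrating along segments gives, uniformly on compact subsets,

$$
K_n(\eta)(\eta-\eta',\eta-\eta')-K_n(\eta')(\eta-\eta',\eta-\eta')\longrightarrow0. \tag{C1}
$$

Pass to a subsequence that converges on a countable dense set. Given a point $\eta_0$, choose $N(N+1)/2$ points $\eta_j$ in that set such that the squares $(\eta_0-\eta_j)^{\otimes2}$ form a basis of the symmetric tensors.

For $\eta$ near $\eta_0$, Eq. (C1) with $\eta'=\eta_j$ is then a uniformly invertible linear system for $K_n(\eta)$. Hence $K_n$ converges uniformly near $\eta_0$ to a smooth rational function. The limit satisfies the two-point identity exactly, and therefore satisfies Eq. (10).

It remains to identify the curvature. The two-sided bounds ensure that metric balls about $\eta_0$ of a small fixed radius stay in a compact part of the domain. They are thus full geodesic balls of the corresponding spheres. Uniform convergence of the metrics implies convergence of the distances on smaller balls.

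A small ball of the limit is consequently isometric, as a metric space, to a ball of constant curvature $c$. By the Myers–Steenrod theorem [20], a distance-preserving bijection between smooth connected Riemannian manifolds is a Riemannian isometry. This proves the claim.

**The scale of a chart.** Let $\varepsilon(h)\le1$. For $p\in\Omega$, let $d(p)<1$ be its spherical distance to $\partial\Omega$. Compose $h$ with an affine map so that $p$ has coordinate $\eta=0$ and $K(0)=I$.

Along the ray $t\mapsto t\eta$, the reciprocal of the spherical speed has derivative at most $\varepsilon(h)/2$ in absolute value. For $|\eta|<d(p)/2$ and $0\le t\le1$, the speed is therefore at most $2|\eta|$, and the ray cannot reach $\partial\Omega$. So the chart image of $\Omega$ contains this Euclidean ball, and on it

$$
K(t\eta)(\eta,\eta)\le4|\eta|^2,\qquad \operatorname{dist}(\eta,p)\le2|\eta|. \tag{C2}
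$$

Let $\rho(p)$ be the largest $\rho\le d(p)/4$ such that $\frac12I\le K(\eta)\le2I$ for $|\eta|\le\rho$. Since $h$ is a diffeomorphism near the compact set $\overline\Omega$, the number

$$
m(h)=\inf_{p\in\Omega}\frac{\rho(p)}{d(p)}
$$

is positive.

Suppose now that $\varepsilon(h_n)\to0$. If $m(h_n)$ stays away from zero along a subsequence, the compactness statement applies on a fixed ball in the charts normalized at the center of $\Omega$. It produces a metric of curvature one satisfying Eq. (10), which Appendix B excludes. Hence $m(h_n)\to0$.

**The rescaled limit.** Choose $p_n$ with $\rho_n:=\rho(p_n)\le2m(h_n)d(p_n)$. In the chart normalized at $p_n$, define the matrix function

$$
\widetilde K_n(\eta)=K_n(\rho_n\eta).
$$

These metrics are defined on balls exhausting $\mathbb R^N$. Their curvatures $\rho_n^2$ tend to zero, and their defects in Eq. (10) are at most $\rho_n\varepsilon(h_n)$.

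Fix $R$. For large $n$, Eq. (C2) shows that every point $p$ with rescaled coordinate $|\eta|\le R$ has $d(p)\ge d(p_n)/2$. Consequently

$$
\rho(p)\ge m(h_n)\,d(p_n)/2\ge\rho_n/4.
$$

By Eq. (C2), a radial step of Euclidean length $1/8$ has $\widetilde K_n$-norm at most $1/4$. It therefore changes $\widetilde K_n$ by at most a factor of two. Chaining such steps gives

$$
2^{-8R-1}I\le\widetilde K_n(\eta)\le2^{8R+1}I\qquad(|\eta|\le R).
$$

The compactness statement and a diagonal argument now give a flat metric $K_\infty$ on all of $\mathbb R^N$ that satisfies Eq. (10), with $K_\infty(0)=I$.

This limit is not constant. Indeed, $\rho_n<d(p_n)/4$ for large $n$. By maximality of $\rho_n$, the matrix $\widetilde K_n$ then has an eigenvalue $2$ or $1/2$ somewhere in the closed unit ball. This property passes to the limit.

**A volume bound.** By Eq. (C2), the Euclidean ball $B_R$ with metric $\widetilde K_n$ embeds in a spherical ball of radius $2R$. A spherical ball has no more volume than a Euclidean ball of the same radius. In the limit,

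$$
\int_{B_R}\sqrt{\det K_\infty}\,d\eta\le2^N|B_R|\qquad\text{for every }R.
$$

The function $\det K_\infty$ is a positive polynomial. If its degree were $j>0$, the average of its square root over $B_R$ would grow as $R^{j/2}$. It is therefore constant.

Equation (B3) with $c=0$ gives $S=0$, so $K_\infty$ is constant. This contradiction proves stability.

## Appendix D. Radial representations

Write $\hat u=u/\varrho$ and $\delta=\delta_\parallel\hat u+r$ with $r\cdot u=0$. The Jacobian of $h=f(\varrho)\hat u$ equals $f'$ in the radial direction and $f/\varrho$ in the others. A second differentiation gives

$$
\Gamma(\delta,\delta)=\Big[\frac{f''}{f'}\,\delta_\parallel^2+\frac{1-1/k}{\varrho}\,|r|^2\Big]\hat u+\frac{2(k-1)}{\varrho}\,\delta_\parallel\,r.
$$

Insert this in Eq. (5), using $g(\hat u,\hat u)=\alpha$, $\delta_\parallel=Z/\sqrt\alpha$ and $\varrho\sqrt\alpha=\sqrt\beta$. The result is Eq. (15).

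For $f=\vartheta=\arctan\varrho$, the map $h$ is smooth at the origin. We have $t_1=0$ and $t_2=-F(\vartheta)\cos\vartheta$, where

$$
F(\vartheta)=\cot\vartheta+\frac{\vartheta}{\sin^2\vartheta}-\frac2\vartheta
=4\sum_{j\ge2}(j-1)\,\zeta(2j)\,\frac{\vartheta^{2j-1}}{\pi^{2j}}
$$

and $\zeta$ now denotes the Riemann zeta function. The ratio $F(\vartheta)/\vartheta^3$ is increasing, and $F(\pi/2)=\pi/2-4/\pi$. On $[0,\pi/2]$ we also have

$$
\vartheta^3\cos\vartheta\le\vartheta^3\Big(\frac\pi2-\vartheta\Big)\le\frac{27}{256}\Big(\frac\pi2\Big)^4.
$$

Therefore $|t_2|\le\frac{27}{256}\big(\frac{\pi^2}{4}-2\big)<0.05$. The maximum of $|Z|H$ subject to $Z^2+H=1$ and $H\ge0$ is $2/(3\sqrt3)$. Hence $\|T\|<0.02$.
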